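\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EO}{\mathsf{EO}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Weights}{\mathsf{Weights}}
\newcommand{\Vote}{\mathsf{Vote}}
\DeclareMathOperator{\avg}{avg}

\title{Sparse Submodular Function Minimization\\ without Scaling or Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of a submodular function on $n$ elements when some
minimizer has at most $k$ elements. Graur, Jiang, and Sidford showed that an
$\epsilon$-approximate minimizer can be found in parallel depth
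$\Ot(k^7\log(|f|/\epsilon))$, and that an exact minimizer can be found by a
randomized algorithm with $\Ot(n\cdot\poly(k))$ queries. We give a short,
self-contained proof of both results in a stronger form. Our two algorithms are
deterministic, exact, and strongly polynomial. The first has depth
$O(k^5\log n)$. The second makes $O(nk^9\log^2 n)$ queries and has depth
$O(k^7\log n)$.

The proof rests on a multiplicative weights test that only ever reports elements
lying in every minimizer. As the test cannot err, we may run it for all elements
at once and count progress only inside one unknown sparse minimizer.
\end{abstract}

\section{Introduction}

Submodular function minimization (SFM) is a basic problem of combinatorial
optimization that includes minimum $s$--$t$ cut as a special case. The input is
a function $f:2^V\to\R$ on a set $V$ of $n$ elements that is \emph{submodular}:
\[
f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad\text{for all }X,Y\subseteq V.
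\]
An algorithm learns about $f$ by querying its values, at time $\EO$ per query.
Its \emph{parallel depth} is the number of rounds of queries, where the queries
of a round depend only on the answers from earlier rounds. In \emph{$k$-sparse
SFM} we are also given an integer $k$ and promised that some minimizer has at
most $k$ elements. We write $|f|=\max_X|f(X)|$, and $\Ot(\cdot)$ suppresses
factors polylogarithmic in $n$.

Graur, Jiang, and Sidford \cite{GJS23} proved that this promise helps a great
deal. For polylogarithmic $k$, one of their algorithms minimizes $f$ to additive
error $\epsilon$ in depth $\Ot(\log(|f|/\epsilon))$, and another minimizes it
exactly with $\Ot(n)$ queries. The purpose of this paper is to give an elementary
proof of their theorems.

\subsection{Challenges and Motivations}

The proof in \cite{GJS23} repeatedly halves the largest marginal value over the
whole ground set. At each scale it computes a sparse dual certificate, and its
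deductions are correct because that certificate is accurate at that scale. The
parallel algorithm obtains the certificate from truncated mirror descent. The
query-efficient algorithm cannot afford a full subgradient at every scale. It
therefore uses stochastic follow-the-regularized-leader, a local norm analysis,
martingale concentration, importance sampling, and an amortization over scales.

Much of this work comes from passing through the scales one at a time. We show
that $k^2$ phases suffice, whatever the values of $f$. With so few phases, full
subgradients are affordable and nothing needs to be sampled.

\subsection{Our Results}

\paragraph{Parallel depth.} The first theorem implies \cite[Theorem 1.1]{GJS23}.

\begin{theorem}[Parallel $k$-sparse SFM]\label{thm:par}
A deterministic algorithm solves $k$-sparse SFM exactly in parallel depth
$O(k^5\log n)$ and time $O(n^2k^5\log n\cdot\EO+\poly(n))$.
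\end{theorem}

\paragraph{Query complexity.} The second implies
\cite[Theorems 1.2 and 1.3]{GJS23}.

\begin{theorem}[Query-efficient $k$-sparse SFM]\label{thm:seq}
A deterministic algorithm solves $k$-sparse SFM exactly in time
$O(nk^9\log^2n\cdot\EO+\poly(n))$ and parallel depth $O(k^7\log n)$.
\end{theorem}

Table~\ref{tab} compares the bounds. Theorem~\ref{thm:par} settles the question in
\cite{GJS23} of whether a strongly polynomial algorithm can have low depth. That
paper also asks for one deterministic algorithm with both low depth and
nearly-linear work. Theorem~\ref{thm:seq} provides one when work is counted in
queries; for the remaining computation we claim only a polynomial bound.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Result}&\textbf{Depth}&\textbf{Queries}&\textbf{Error}&\textbf{Deterministic}\\
\hline
\cite[Theorem 1.1]{GJS23}&$\Ot(k^7\ell)$&$\Ot(n^2k^7\ell)$&$\epsilon$&yes\\
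\cite[Theorem 1.2]{GJS23}&--&$\Ot(nk^{12}\ell)$&$\epsilon$&no\\
\cite[Theorem 1.3]{GJS23}&--&$\Ot(nk^{13})$&$0$&no\\
\hline
Theorem~\ref{thm:par}&$O(k^5\log n)$&$O(n^2k^5\log n)$&$0$&yes\\
Theorem~\ref{thm:seq}&$O(k^7\log n)$&$O(nk^9\log^2n)$&$0$&yes\\
\hline
\end{tabular}
\caption{Polynomial-time algorithms for $k$-sparse SFM, with
$\ell=\log(|f|/\epsilon)$. The exponents $12$ and $13$ come from the proofs in
\cite{GJS23}.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{General, parallel, and sparse SFM.}
Gr\"otschel, Lov\'asz, and Schrijver \cite{GLS88} solved SFM in strongly
polynomial time, and combinatorial algorithms followed \cite{S00,IFF01}. Cutting
plane methods brought the number of queries down to $\Ot(n^3)$
\cite{LSW15,DVZ21}, and recently to $O(n^2\log n)$ \cite{EN26}. Without a
sparsity promise, polynomially many queries require depth $\Omega(n/\log n)$
\cite{CGJS22}. Pseudo-polynomial algorithms for sparse minimizers appear in
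\cite{CLSW17,ALS20}. The closest work to ours is \cite{GJS23}, and we know of no
other proof of its theorems.

\paragraph{Techniques we borrow.}
Recording implications between elements as arcs, and the marginals $\mu_p$ below,
go back to \cite{IFF01}. Our extension $F$ is a minor variant of the one that
\cite{GJS23} adapted from \cite{DVZ21}. Running a first-order method on one
contraction per element, and truncating large gradient entries, are ideas of
\cite{GJS23}. Our update rule is a form of the Prod algorithm \cite{CMS07} with
one learning rate per expert \cite{GSE14}. Moving a set to the front of an order
is used in \cite{LSW15,DVZ21}, and \cite{GJS23} observed that the resulting
decrease concentrates on a sparse minimizer. Bisection on prefix sums appears in
\cite{CLSW17,GJS23,EN26}; we use it in the form of the dyadic search for heavy
entries (see \cite{CM05}). We prove everything that we use.

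\subsection{Paper Organization}
Section~\ref{sec:approach} outlines the argument and Section~\ref{sec:prelim}
fixes notation. Section~\ref{sec:framework} contains the part shared by the two
algorithms. Sections~\ref{sec:par} and~\ref{sec:seq} prove
Theorems~\ref{thm:par} and~\ref{thm:seq}.

\section{Our Approach}\label{sec:approach}

\paragraph{Framework.}
Fix a minimizer $S$ with $|S|\le k$. We collect arcs $(p,q)$ such that $p\in S$
implies $q\in S$. To find arcs from $p$, we contract the elements that $p$
already reaches and run multiplicative weights on the resulting function. Two
observations drive the proof. First, the total weight \emph{outside} a minimizer
grows slowly, so an element whose weight grows faster belongs to that minimizer.
This needs no assumption on scale or sparsity. Second, if each element has a step
size matched to its own marginal, then the accuracy of the test on $S$ depends
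only on the marginals in $S$.

\paragraph{Parallel algorithm.}
In each phase we run the test for every $p$. The element of $S$ with the largest
marginal gains a new arc if that marginal is positive. Fewer than $k^2$ arcs fit
inside $S$, so in some phase no marginal in $S$ is positive. In that phase a
minimizer can be read off directly.

\paragraph{Query-efficient algorithm.}
We run the test for $p$ on a list of only $2k$ elements. The lists are built from
one shared run of multiplicative weights, whose orders vote for the next element
of each list. Most lists may be useless. This does no harm, because the test never
produces a false arc.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We assume $n\ge2$, $1\le k\le n$, and, after subtracting a constant, that every
submodular function vanishes at $\emptyset$. Throughout, $S$ is a fixed minimizer
of $f$ with $|S|\le k$. It appears only in the analysis. For a vector $x$ let
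$x(A)=\sum_{i\in A}x_i$, and let $\avg_t$ be the average over $t=1,\dots,T$. For
$c>0$ we write $[x]_c=\min\{x,c\}$. This function is nondecreasing, and it is
subadditive on nonnegative numbers.

\paragraph{Submodular functions.}
Let $G$ be submodular on a ground set $N$. Its \emph{contraction} by $A\subseteq N$
is the submodular function $G_A(X)=G(A\cup X)-G(A)$ on $N\setminus A$. A vector
$u$ with positive entries \emph{bounds} $G$ if $G(X\cup\{i\})-G(X)\le u_i$ for all
$X$ and $i$. It then bounds all contractions and restrictions of $G$ as well.

The \emph{greedy vector} \cite{E70} of an order of $N$ has entries
$g_i=G(P_i\cup\{i\})-G(P_i)$, where $P_i$ is the set of elements before $i$. It
costs one round of $|N|$ evaluations. For all $X\subseteq N$ we have
\begin{align}
g(X)&\le G(X), &&\text{with equality if $X$ is a prefix of the order,}\label{eq:greedy}\\
G(X\cap M)&\le G(X) &&\text{for every minimizer $M$ of $G$.}\label{eq:meet}
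\end{align}
For \eqref{eq:greedy}, replacing $P_i$ by $P_i\cap X$ can only increase the
marginal of $i\in X$, and the new marginals telescope to $G(X)$. For
\eqref{eq:meet}, combine submodularity with $G(X\cup M)\ge G(M)$.

\section{Our Framework}\label{sec:framework}

\subsection{Arcs and the Extension}\label{sec:arcs}

Consider a directed graph on $V$. A set is \emph{closed} if no arc leaves it.
Unions and intersections of closed sets are closed. Let $R_p$ be the set of
elements reachable from $p$, including $p$, and let $K_p$ be the strongly
connected component of $p$. The largest closed subset of $X$ is
$X^\circ=\{p:R_p\subseteq X\}$. Define
\[
\mu_p=f(R_p)-f(R_p\setminus K_p),\qquad
u_p=\max\{\mu_p,\lambda\},\qquad
F(X)=f(X^\circ)+u(X\setminus X^\circ),
\]
where $\lambda$ is the smallest positive entry of $\mu$, or $1$ if there is none.
Computing $\mu$ takes one round of $2n$ queries. After that, each value of $F$
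costs one query.

\begin{lemma}[Extension]\label{lem:ext}
\leavevmode
\begin{enumerate}
\item[(a)] If $X\subseteq Y$ are closed, then
$f(Y)-f(X)\le\sum_{p\in Y\setminus X}\max\{\mu_p,0\}$.
\item[(b)] $F$ is submodular, is bounded by $u$, and equals $f$ on closed sets.
If $S$ is closed, then $S$ minimizes $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add the strongly connected components in $Y\setminus X$ to $X$ one by one,
each after all the others that it reaches. When $K_p$ is added, the current set
already contains $R_p\setminus K_p$. By submodularity, $f$ increases by at most
$\mu_p$.

(b) The function $h(X)=f(X)-u(X)$ is submodular, and by (a) it is nonincreasing
on closed sets. We have $F(X)=u(X)+h(X^\circ)$, so $u$ bounds $F$. Since
$X^\circ\cap Y^\circ=(X\cap Y)^\circ$ and
$X^\circ\cup Y^\circ\subseteq(X\cup Y)^\circ$,
\[
h(X^\circ)+h(Y^\circ)\ge h(X^\circ\cap Y^\circ)+h(X^\circ\cup Y^\circ)
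\ge h((X\cap Y)^\circ)+h((X\cup Y)^\circ).
\]
Thus $F$ is submodular. It equals $f$ on closed sets by definition. If $S$ is
closed, then $F(X)\ge f(X^\circ)\ge f(S)=F(S)$ for all $X$.
\end{proof}

\subsection{A Multiplicative Weights Test}

Algorithm~\ref{alg:weights} is the only optimization method that we need.

\begin{algorithm}[ht]
\caption{$\Weights(G,u,\delta)$}\label{alg:weights}
\KwData{A submodular $G$ on $N\subseteq V$, a vector $u$ that bounds $G$, and $\delta\in(0,1]$}
$\gamma\gets\delta/(3k)$,\quad $\eta\gets\gamma/(3k)$,\quad
$T\gets\lceil(\ln n)/(\eta\gamma)\rceil$,\quad $w_i\gets1$ for all $i\in N$\;
\For{$t=1,\dots,T$}{
Let $\pi^t$ order $N$ by nonincreasing $w_i/u_i$, and let $g^t$ be its greedy vector\;
$w_i\gets w_i\,\bigl(1+\eta\,(u_i-g^t_i)/u_i\bigr)$ for all $i\in N$\;
}
\Return $H=\{i\in N: w_i>n(1+\eta)^T\}$\;
\end{algorithm}

\begin{lemma}[The test]\label{lem:test}
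Algorithm~\ref{alg:weights} uses $T=O(k^3\delta^{-2}\log n)$ rounds of $|N|$
evaluations of $G$ each.
\begin{enumerate}
\item[(a)] $H$ is contained in every minimizer of $G$.
\item[(b)] Suppose $H=\emptyset$. If $U>0$, $B\subseteq N$, $|B|\le k$, and
$u_i\le U$ for all $i\in B$, then
\[
\avg_t\,[-g^t(B)]_{2kU}\le\delta U.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The cost is clear. The weights stay positive because $g^t_i\le u_i$.

(a) Let $M$ minimize $G$. By \eqref{eq:greedy} and \eqref{eq:meet}, every prefix
$P$ of $\pi^t$ satisfies
\[
g^t(P\setminus M)=G(P)-g^t(P\cap M)\ge G(P)-G(P\cap M)\ge0.
\]
The vector $(w_i/u_i)_i$ that defines $\pi^t$ is a nonnegative combination of
indicator vectors of prefixes. Hence
$\sum_{i\in N\setminus M}(w_i/u_i)\,g^t_i\ge0$, and step $t$ multiplies
$w(N\setminus M)$ by at most $1+\eta$. At the end
$w(N\setminus M)\le n(1+\eta)^T$, so $H\subseteq M$.

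(b) For $i\in B$ put $d^t_i=[u_i-g^t_i]_{3kU}$, so that
$0\le\eta d^t_i\le\gamma U$. Using $\ln(1+x)\ge x/(1+x)$ and $i\notin H$, the
final weight $w_i$ satisfies
\[
\sum_t\frac{\eta d^t_i}{u_i+\gamma U}
\le\sum_t\ln\Bigl(1+\frac{\eta d^t_i}{u_i}\Bigr)
\le\ln w_i\le\ln n+\eta T\le(1+\gamma)\eta T.
\]
Therefore $\avg_t d^t_i\le(1+\gamma)(u_i+\gamma U)\le u_i+3\gamma U$. Summing over
$B$ gives $\avg_t d^t(B)\le u(B)+\delta U$. Finally, $u(B)\le kU$ and
subadditivity give
\[
u(B)+[-g^t(B)]_{2kU}\le[u(B)-g^t(B)]_{3kU}\le d^t(B),
\]
and averaging over $t$ proves (b).
\end{proof}

\subsection{Meta Algorithm}

Both of our algorithms are instances of Algorithm~\ref{alg:meta}. They differ
only in how they choose the lists in Line~\ref{line:lists}.

\begin{algorithm}[ht]
\caption{Meta algorithm}\label{alg:meta}
Start from the graph on $V$ with no arcs\;
\For{\upshape phase $1,\dots,k^2$}{
Compute $R_p$, $\mu$, and $u$, which define $F$, and record $Z=\{p:\mu_p\le0\}^\circ$\;
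Choose a list $L_p\subseteq V\setminus R_p$ for every $p\in V$\label{line:lists}\;
For all $p$ in parallel, $H_p\gets\Weights(G^p,u,1/3)$, where $G^p$ is $F_{R_p}$
restricted to $L_p$\label{line:test}\;
Add the arcs $(p,q)$ for all $p\in V$ and $q\in H_p$\;
}
\Return a recorded set $Z$ with the least value $f(Z)$\;
\end{algorithm}

\begin{definition}[Leaders and good lists]\label{def:good}
A \emph{leader} of a phase is an element $p\in S$ with
$\mu_p=\max_{i\in S}\mu_i>0$. Its list is \emph{good} if there is a set $Y$ with
\[
R_p\subseteq Y\subseteq(R_p\cup L_p)\cap S\qquad\text{and}\qquad F(Y)\le F(S)+\mu_p/2.
\]
\end{definition}

A leader $p$ has $\mu_p\ge\lambda$, and hence
\begin{equation}\label{eq:leader}
u_i\le u_p=\mu_p\qquad\text{for all }i\in S.
\end{equation}

\begin{lemma}[Correctness of the meta algorithm]\label{lem:meta}
For any choice of lists, $S$ stays closed. If the list of every leader is good,
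then Algorithm~\ref{alg:meta} returns a minimizer of $f$.
\end{lemma}

\begin{proof}
Suppose that $S$ is closed at the start of a phase, as it is in the first. Then
$S$ minimizes $F$ by Lemma~\ref{lem:ext}(b). Let $p\in S$, so that
$R_p\subseteq S$. Applying \eqref{eq:meet} to $F$ and $R_p\cup X$ gives
$G^p(X\cap S)\le G^p(X)$ for all $X\subseteq L_p$. So $G^p$ has a minimizer inside
$S$, and $H_p\subseteq S$ by Lemma~\ref{lem:test}(a). Thus $S$ stays closed.

Now let $p$ be a leader, put $U=\mu_p$, and take $Y$ from
Definition~\ref{def:good}. As $R_p$ is closed,
\[
F(R_p)=f(R_p\setminus K_p)+U\ge f(S)+U=F(S)+U.
\]
So $B=Y\setminus R_p\subseteq L_p\cap S$ has $G^p(B)\le-U/2$. By
\eqref{eq:greedy}, every greedy vector $g$ of $G^p$ has $[-g(B)]_{2kU}\ge U/2$.
In view of \eqref{eq:leader}, Lemma~\ref{lem:test}(b) with $\delta=1/3$ rules out
$H_p=\emptyset$. Since $H_p\subseteq S\setminus R_p$, the phase adds a new arc
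between two elements of $S$.

There is room for at most $k(k-1)<k^2$ such arcs, so some phase has no leader. In
that phase $\mu_p\le0$ for all $p$ in the closed set $S$, and so $S\subseteq Z$.
Lemma~\ref{lem:ext}(a) then gives $f(Z)\le f(S)$.
\end{proof}

\section{$\poly(k)$-Depth Parallel Algorithm}\label{sec:par}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
Take $L_p=V\setminus R_p$. The list of a leader is good, with $Y=S$, so the
output is a minimizer by Lemma~\ref{lem:meta}. Each of the $k^2$ phases uses
$O(k^3\log n)$ rounds of $O(n^2)$ queries. As $k\le n$, the rest of the
computation takes $\poly(n)$ arithmetic operations and comparisons.
\end{proof}

Each weight is a product of $\poly(n)$ factors, and each factor is formed directly
from $\eta$ and $O(n)$ values of $f$. For rational $f$, all numbers therefore have
polynomial length. The same holds in the next section.

\section{$\Ot(n\cdot\poly(k))$-Query Algorithm}\label{sec:seq}

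It remains to build lists of size at most $2k$ that are good for leaders. By
Lemmas~\ref{lem:meta} and~\ref{lem:ext}(b), $S$ is closed and minimizes $F$ in
every phase. In this section $\delta=1/(12k)$.

\subsection{Shared Orders}\label{sec:shared}

We keep a set $W$, initially empty, from one phase to the next. On reaching
Line~\ref{line:lists} of Algorithm~\ref{alg:meta}, we call
$\Weights(F_W,u,\delta)$ and add its output to $W$. We repeat this until the
output is empty.

If $W\subseteq S$, then $S\setminus W$ minimizes $F_W$, so the output lies in $S$
by Lemma~\ref{lem:test}(a). Hence $W\subseteq S$ at all times. At most $k$ calls
have nonempty output, so there are at most $k^2+k$ calls over all phases.

For the rest of the phase write $G=F_W$, $N=V\setminus W$, and $M=S\setminus W$.
Note that $G(M)\le G(\emptyset)=0$. Let $\pi^t$ and $g^t$, for
$t\le T=O(k^5\log n)$, be the orders and greedy vectors of the last call. Its
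output was empty, so Lemma~\ref{lem:test}(b) applies to them.

\subsection{Growing a Set by Voting}

Let $A\subsetneq N$ and $U>0$. Move $A$ to the front of $\pi^t$, keeping the
relative order of the other elements, and let $\tilde g^t$ be the greedy vector
of $G$ for the new order. Define the \emph{drop}
\[
\Delta^t_q=g^t_q-\tilde g^t_q\quad\text{for }q\in N\setminus A,
\qquad \Delta^t_q=0\quad\text{for }q\in A.
\]
Drops are nonnegative, since elements outside $A$ only gain predecessors. Call $q$
\emph{$t$-heavy} if $\Delta^t_q>\Delta^t(N)/(2k)$. Put $v^t_q=[\Delta^t_q]_{2kU}$
if $q$ is $t$-heavy, and $v^t_q=0$ otherwise. The procedure $\Vote(A,U)$ returns
an element $q\in N\setminus A$ with the largest \emph{score} $\avg_t v^t_q$.

\begin{lemma}[Voting]\label{lem:vote}
$\Vote(A,U)$ can be computed with $O(kT\log n)$ queries in $O(\log n)$ rounds. If
$A\subseteq M$, $u_i\le U$ for all $i\in M$, and $G(A)>G(M)+U/2$, then it returns
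an element of $M\setminus A$.
\end{lemma}

\begin{proof}
If $P$ is a prefix of $\pi^t$, then $A$ and $A\cup P$ are prefixes of the new
order, so
\[
\Delta^t(P)=g^t(P\setminus A)-G(A\cup P)+G(A).
\]
As $g^t$ is known, the total drop of an interval of $\pi^t$ costs $O(1)$ queries.
Bisect $\pi^t$ recursively, keeping only the intervals whose drop exceeds
$\Delta^t(N)/(2k)$. Fewer than $2k$ intervals survive at each level, and the
surviving singletons are exactly the $t$-heavy elements. Doing this for all $t$ in
parallel gives the stated cost.

For the second claim, write $[x]$ for $[x]_{2kU}$. By \eqref{eq:greedy} we have
$\tilde g^t(N)=g^t(N)$, $\tilde g^t(A)=G(A)$, and $\tilde g^t(M)\le G(M)\le0$.
Since $A\subseteq M$, it follows that
\begin{align}
\Delta^t(N\setminus M)&=\tilde g^t(M)-g^t(M)\le-g^t(M),\label{eq:out}\\
\Delta^t(N)\ge\Delta^t(M\setminus A)
&=g^t(M\setminus A)-\tilde g^t(M)+G(A)\ge g^t(M\setminus A)+U/2.\label{eq:in}
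\end{align}
We claim that $[\Delta^t(N)]+[-g^t(M\setminus A)]\ge U/2$. If neither term is
capped, this is \eqref{eq:in}. Otherwise one term equals $2kU$ and the other is at
least $-kU$. Now apply Lemma~\ref{lem:test}(b) with $B=M$ to \eqref{eq:out}, and
with $B=M\setminus A$ to the claim. We obtain
\begin{equation}\label{eq:avg}
\avg_t\,[\Delta^t(N\setminus M)]\le\delta U,
\qquad
\avg_t\,[\Delta^t(N)]\ge(1/2-\delta)U.
\end{equation}
By the first bound, every element outside $M$ has score at most $\delta U$.

Since $|M|\le k$, the elements of $M$ that are not $t$-heavy carry at most half of
$\Delta^t(N)$. The rest lies outside $M$ or on $t$-heavy elements of $M$. By
subadditivity,
\[
\tfrac12[\Delta^t(N)]\le[\tfrac12\Delta^t(N)]\le[\Delta^t(N\setminus M)]+v^t(M).
\]
With \eqref{eq:avg} this gives $\avg_t v^t(M)\ge(1/4-3\delta/2)U\ge U/8$. Elements
of $A$ have score zero, so some element of $M\setminus A$ has score at least
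$U/(8k)>\delta U$. The winner therefore lies in $M\setminus A$.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
In Line~\ref{line:lists}, first compute $W$ and the shared orders as in
Section~\ref{sec:shared}. Then, for all $p\in V$ in parallel, set
\[
A_0=R_p\setminus W,\qquad
A_{j+1}=A_j\cup\{\Vote(A_j,u_p)\}\quad(0\le j<k),\qquad
L_p=(W\cup A_k)\setminus R_p,
\]
where $A_{j+1}=A_j$ if $A_j=N$. As $|W|\le k$, we have $|L_p|\le2k$.

Let $p$ be a leader and put $U=u_p$. Then $A_0\subseteq M$, and
\eqref{eq:leader} gives $u_i\le U=\mu_p$ on $M$. By Lemma~\ref{lem:vote}, if
$A_j\subseteq M$ and $G(A_j)>G(M)+U/2$, then $A_{j+1}$ is a strictly larger subset
of $M$. Since $|M|\le k$ and this inequality fails for $M$ itself, some $j\le k$
has $A_j\subseteq M$ and $G(A_j)\le G(M)+U/2$. The set $Y=W\cup A_j$ shows that
$L_p$ is good. So the output is a minimizer by Lemma~\ref{lem:meta}.

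It remains to add up the costs over all $k^2$ phases, with $T=O(k^5\log n)$.
\begin{itemize}
\item The at most $k^2+k$ shared calls use $O(nk^7\log n)$ queries and
$O(k^7\log n)$ rounds.
\item The at most $nk^3$ votes use $O(nk^3\cdot kT\log n)=O(nk^9\log^2n)$ queries
and $O(k^3\log n)$ rounds.
\item The tests in Line~\ref{line:test} run on at most $2k$ elements each.
Together with computing $\mu$ and $f(Z)$, they use $O(nk^6\log n)$ queries and
$O(k^5\log n)$ rounds.
\end{itemize}
The rest of the computation takes $\poly(n)$ arithmetic operations and comparisons.
\end{proof}

\begin{thebibliography}{CLSW17}

\bibitem[ALS20]{ALS20}
B.~Axelrod, Y.~P. Liu, and A.~Sidford.
Near-optimal approximate discrete and continuous submodular function minimization.
In \emph{SODA}, 2020.

\bibitem[CGJS22]{CGJS22}
D.~Chakrabarty, A.~Graur, H.~Jiang, and A.~Sidford.
Improved lower bounds for submodular function minimization.
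In \emph{FOCS}, 2022.

\bibitem[CLSW17]{CLSW17}
D.~Chakrabarty, Y.~T. Lee, A.~Sidford, and S.~C.-w. Wong.
Subquadratic submodular function minimization.
In \emph{STOC}, 2017.

\bibitem[CM05]{CM05}
G.~Cormode and S.~Muthukrishnan.
An improved data stream summary: the count-min sketch and its applications.
\emph{J. Algorithms}, 55(1), 2005.

\bibitem[CMS07]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.

\bibitem[DVZ21]{DVZ21}
D.~Dadush, L.~A. V\'egh, and G.~Zambelli.
Geometric rescaling algorithms for submodular function minimization.
\emph{Math. Oper. Res.}, 46(3), 2021.

\bibitem[Edm70]{E70}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[EN26]{EN26}
A.~Ene and H.~L. Nguyen.
A faster strongly polynomial time algorithm for submodular function minimization.
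arXiv:2610.25403, 2026.

\bibitem[GJS23]{GJS23}
A.~Graur, H.~Jiang, and A.~Sidford.
Sparse submodular function minimization.
In \emph{FOCS}, 2023. arXiv:2309.16632.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[GSE14]{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses.
In \emph{COLT}, 2014.

\bibitem[IFF01]{IFF01}
S.~Iwata, L.~Fleischer, and S.~Fujishige.
A combinatorial strongly polynomial algorithm for minimizing submodular functions.
\emph{J. ACM}, 48(4), 2001.

\bibitem[LSW15]{LSW15}
Y.~T. Lee, A.~Sidford, and S.~C.-w. Wong.
A faster cutting plane method and its implications for combinatorial and convex
optimization.
In \emph{FOCS}, 2015.

\bibitem[Sch00]{S00}
A.~Schrijver.
A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
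\emph{J. Combin. Theory Ser. B}, 80(2), 2000.

\end{thebibliography}
\end{document}
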